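\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\dem}{\mathrm{dem}}

\begin{document}

\title{The Exact Speedup Cost of Component Isolation for Dual-Criticality Jobs on One Processor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Component-based mixed-criticality systems confine an overrun to the component in which it occurs, up to a tolerance limit. Low-criticality jobs are then dropped in several classes at different times, and the golden-ratio speedup bound for a single mode switch no longer applies. We determine what replaces it, for two criticality levels on one preemptive processor. For job sets with $m$ classes, the optimal speedup factor against a clairvoyant scheduler is exactly $s_m=1+(\sqrt{4m^2+1}-1)/(2m)$. This equals the golden ratio for $m=1$ and increases to $2$. It is attained by a new flat scheduling strategy, whose schedulability test is the best possible in terms of $m$ and two load parameters. The upper bound holds for all tolerance limits, and for sporadic tasks released at clock ticks. For constrained-deadline sporadic tasks in components we prove the matching lower bound when $m\le 2$, and leave $m\ge3$ open. In particular, one mixed component together with one low-criticality component has optimal factor $(3+\sqrt{17})/4\approx1.781$. Finally, we show that on job sets EDF with tightened deadlines is strictly suboptimal for every $m\ge2$.
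\end{abstract}

\section{Introduction}

Mixed-criticality scheduling saves processor capacity by making some guarantees conditional. In Vestal's model~\cite{Vestal}, a high-criticality ($HC$) job has an optimistic and a pessimistic estimate of its worst-case execution time (WCET). In the classical interpretation, low-criticality ($LC$) jobs must be served only while no $HC$ job \emph{overruns} its optimistic estimate.

A scheduler cannot realize the whole of this saving, because it learns of an overrun only by executing the job. By then it may have spent time on $LC$ jobs that turn out not to be required. The usual measure of this loss is the \emph{speedup factor} relative to a clairvoyant scheduler. For dual-criticality jobs the optimal factor is the golden ratio, about $1.618$, whereas reserving every job's largest WCET has factor $2$~\cite{BLS,Jobs}.

The golden ratio concerns a system in which one overrun releases the scheduler from all its $LC$ obligations. This is hard to accept when independently developed applications share a platform. Gu, Easwaran, Phan and Shin~\cite{Gu} therefore divide the workload into components. An overrun allows the $LC$ tasks of its own component to be dropped. Those of other components remain protected until the number of overrunning tasks in some component exceeds its \emph{tolerance limit}. They give sufficient tests for Earliest Deadline First (EDF) scheduling with tightened deadlines, and evaluate them by simulation.

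In this model the scheduler can be surprised once for each component. This raises a question that, to our knowledge, has not been studied: \emph{how much speed does isolation cost, as a function of the number of components?}

\textbf{Contributions.} Let $m$ be the number of classes of $LC$ jobs that can be dropped separately. In the model of~\cite{Gu}, each component containing both $HC$ and $LC$ tasks gives one class, and the components with only $LC$ tasks together give one more. Let
\begin{equation}\label{eq:sm}
s_m=1+\frac{\sqrt{4m^2+1}-1}{2m}=2-\frac1{2m}+O(m^{-2}).
\end{equation}
All results are for two criticality levels and one preemptive processor. Releases occur at instants from a known discrete set, such as the clock ticks.
\begin{enumerate}
\item We give a flat (non-hierarchical) strategy, \emph{Paced EDF}, and a closed-form test in $m$, the system load and the $HC$ load. It applies to job sets and sporadic tasks, under every monotone rule for dropping classes (Theorem~\ref{thm:test}).
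\item Whenever the three parameters fail the test, some component-based job set within those parameters has no correct scheduler (Theorem~\ref{thm:tight}). The optimal speedup factor for job sets is therefore exactly $s_m$ (Theorem~\ref{thm:speedup}).
\item The factor $s_m$ is also optimal for constrained-deadline sporadic tasks in components when $m\le2$. This covers the two-component design proposed in~\cite{Gu}. If classes are instead dropped in a fixed order, $s_m$ is optimal for such tasks for every $m$ (Theorem~\ref{thm:sporadic}).
\item On job sets, EDF with tightened deadlines has a factor larger than $s_m$ for every $m\ge2$, however the deadlines are chosen. Our lower bound on its factor approaches $2$ exponentially fast in $m$ (Theorem~\ref{thm:edf}).
\end{enumerate}

\textbf{Related Work.} The closest results concern a single mode switch, which has $m=1$. The golden-ratio bound and its tightness are in~\cite{BLS,Jobs}. Li and Baruah proved that it suffices for the square of the optimistic load plus the $HC$ load to be at most one~\cite{LiLoad}, and extended the underlying algorithm to sporadic tasks~\cite{LiSporadic}. For a single switch our test coincides with theirs when the optimistic load is the larger of the two. For implicit deadlines the optimal factor with a single switch is $4/3$~\cite{EDFVD}; our lower bounds do not use implicit deadlines.

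Agrawal, Baruah and Burns~\cite{Semi} obtained the factor $3/2$ when jobs announce overruns on arrival. Our lower bound borrows from that setting the device of an $HC$ job that arrives just as an $LC$ job is due. It chains $m-1$ such pairs inside the two-job golden-ratio example of~\cite{Jobs}. Keeping one schedule for each criticality level, as Paced EDF does for reference, is familiar from time-triggered scheduling~\cite{BF}.

Other forms of selective dropping include interference constraint graphs~\cite{ICG}, importance orders~\cite{FB}, task groups~\cite{Ren} and dropping relations~\cite{RF}. MC-ADAPT~\cite{Adapt} and flexible mixed-criticality scheduling~\cite{FMC} treat implicit-deadline tasks and let the scheduler decide how much $LC$ work to give up. We know of no earlier tight speedup bound in terms of the number of separately dropped classes.

\section{System Model}

\subsection{Jobs, Tasks and Components}

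A job $j$ has a release time $r_j\ge0$, a deadline $d_j>r_j$, a criticality $LC$ or $HC$, and WCETs $0\le C_j^L\le C_j^H$. For $LC$ jobs the two WCETs are equal. The execution time $e_j\in[0,C_j^H]$ becomes known only when the job finishes. A \emph{scenario} is a choice of all execution times. Our lower bounds use jobs with $C_j^L=0$ for convenience; the Appendix shows that the speedup factors do not depend on this.

Every bounded interval contains finitely many releases. All releases occur at \emph{ticks}, a discrete set of instants known in advance. For a finite job set that is given offline, the release times themselves serve as ticks.

A sporadic task $\tau_i$ releases jobs with WCETs $C_i^L,C_i^H$ and relative deadline $D_i$, at integer times at least $T_i$ apart. Its deadline is \emph{constrained} if $D_i\le T_i$. In a job set we regard every job as a task of its own. Tasks are partitioned into components, and each component $\mathbb C$ has a tolerance limit $TL(\mathbb C)\in\{0,1,2,\dots\}$. A component is \emph{mixed} if it has tasks of both criticalities. It is an \emph{$LC$ component} if it has only $LC$ tasks.

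\subsection{Execution Model}

An $HC$ job \emph{overruns} at the first instant $t\ge r_j$ at which it has received $C_j^L$ units and is unfinished. An \emph{overrun set} is any set of $HC$ jobs with $C_j^L<C_j^H$.

\begin{definition}[Drop rule]
Let the $LC$ jobs be partitioned into classes $1,\dots,m$. A drop rule assigns to each overrun set $O$ a set $R(O)$ of \emph{required} classes, such that $R(\emptyset)=\{1,\dots,m\}$ and $R(O')\subseteq R(O)$ whenever $O\subseteq O'$.
\end{definition}

Let $O(t)$ be the set of jobs that have overrun at or before time $t$. Class $k$ is \emph{dropped} at the first $t$ with $k\notin R(O(t))$. A scheduler is \emph{correct} if in every scenario it meets the deadlines of all $HC$ jobs, and of all $LC$ jobs whose class has not been dropped by their deadline.

\textbf{Component rule.} The mode switches of~\cite{Gu} define the following drop rule. The $LC$ jobs of each mixed component form a class, and the jobs of all $LC$ components form one further class. If $O$ contains jobs of more than $TL(\mathbb C)$ tasks of some component $\mathbb C$, then $R(O)=\emptyset$. This is the external mode switch. Otherwise $R(O)$ omits exactly the classes of the mixed components that have a job in $O$. These are the internal mode switches.

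\subsection{Loads and Speedup Factor}

A job is \emph{inside} an interval $I$ if $[r_j,d_j]\subseteq I$. For an overrun set $O$, let $\dem(O,I)$ be the following sum over the jobs inside $I$. A job in $O$ contributes $C_j^H$. Every other $HC$ job, and every $LC$ job of a class in $R(O)$, contributes $C_j^L$.

\begin{definition}[Loads]
The \emph{load} is the supremum of $\dem(O,I)/|I|$ over all $O$ and $I$. The \emph{$HC$ load} is the supremum over $I$ of the total $C^H$ of the $HC$ jobs inside $I$, divided by $|I|$. For sporadic tasks both suprema also range over all legal release sequences.
\end{definition}

Taking $O$ maximal shows that the $HC$ load never exceeds the load. We use the following classical fact~\cite{Horn}: jobs of known sizes can meet their deadlines at speed $s$ if and only if the total size inside every interval $I$ is at most $s|I|$, and in that case EDF meets them.

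As is standard~\cite{Jobs,Semi}, a \emph{clairvoyant} scheduler knows the scenario and serves only the jobs required in it. These are the $HC$ jobs and the classes in $R(\{j:e_j>C_j^L\})$. By the fact above, the load is the least speed at which it always succeeds. The \emph{speedup factor} of a strategy for a family of systems is the infimum of all $s$ such that the strategy is correct, at unit speed, for every system in the family with load at most $1/s$. The \emph{optimal} factor is the infimum of this quantity over non-clairvoyant strategies.

\subsection{Scheduling Strategy}\label{sec:strategy}

The processor has unit speed. Let $0<v\le u<1$, and suppose that the load is at most $u$ and the $HC$ load is at most $v$. Put
\begin{equation}\label{eq:const}
\rho=\frac vu,\quad \gamma=\frac{1-v}{1-v+u},\quad \beta=v(1-\gamma),\quad\lambda=\gamma\rho .
\end{equation}
The constants $\gamma$, $\beta$ and $\lambda$ lie in $(0,1)$.

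Paced EDF limits wasted work in two ways. It \emph{probes} $HC$ jobs, so that overruns are seen early. It also gives $LC$ jobs part of their budget gradually, so that they cannot run far ahead of need.

\textbf{Reference schedules.} The scheduler simulates two EDF schedules, with a fixed rule for ties.
\begin{itemize}
\item $S^L$ runs all jobs, with sizes $C_j^L$, at speed $u$.
\item $S^H$ runs the $HC$ jobs, with sizes $C_j^H$, at speed $v$.
\end{itemize}
Both ignore actual execution times and drops, and both meet all deadlines by the load bounds. Time is cut into \emph{slots} at the ticks, the deadlines, and the completion times in $S^L$ and $S^H$. Throughout a slot, each reference schedule runs one job or idles. The length $h$ of a slot is known when it starts.

\textbf{Budgets.} An $LC$ job $j$ is granted budget $(1-\lambda)C_j^L$ on release. At the start of each slot in which $S^L$ runs $j$, it is granted a further $\lambda uh$. Its grants thus total $C_j^L$ by the start of the last slot before its deadline.

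A released, unfinished $HC$ job is always \emph{eligible}. A released, unfinished $LC$ job is eligible if it has unused budget and its class has not been dropped.

\textbf{Dispatching.} Each slot has two phases.
\begin{enumerate}
\item \emph{Probe.} Execute the job that $S^H$ runs in this slot, for $\beta h$ time units or until it finishes. If there is no such job, or it has already finished, the probe ends immediately.
\item For the rest of the slot, execute the eligible jobs by EDF, using their real deadlines.
\end{enumerate}

The model of~\cite{Gu} allows all modes to be reset when no job is pending. Paced EDF is then simply restarted. The remaining jobs obey the same load bounds, so it suffices to analyze runs without resets.

\section{Schedulability Test for Paced EDF}\label{sec:test}

In this section we suppose that Paced EDF misses a required deadline. Section~\ref{sec:interval} bounds the work executed before the miss. Section~\ref{sec:drop} derives one inequality for each class, and Section~\ref{sec:thm} combines them into a test. In addition to~\eqref{eq:const} we use
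\begin{equation}\label{eq:x}
\omega=\frac1{1+\rho+\dots+\rho^{m-1}},\quad x=u(1-\omega),\quad g=\frac{1-v}{u}.
\end{equation}
Direct calculation gives
\begin{equation}\label{eq:id}
x=v(1-\omega\rho^{m-1})<v,\quad \frac v\beta=1+g,\quad \gamma g=g-\gamma .
\end{equation}

\subsection{Demand in the interval of interest}\label{sec:interval}

Let $j^*$ be a job that misses the earliest missed required deadline, and let $d$ be that deadline. Call a job \emph{urgent} if its deadline is at most $d$. The job $j^*$ is eligible throughout the slot ending at $d$. Let $a$ be the earliest time such that some urgent job is eligible at every instant of $[a,d)$, and put $\ell=d-a$. From now on, ``inside'' means inside $[a,d]$.

Jobs become eligible only at slot boundaries, so $a$ is a slot boundary. No urgent job is eligible just before $a$. Hence every urgent job released before $a$ has finished, has been dropped, or is an $LC$ job that has used all the budget granted before $a$.

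Let $t_k$ be the time at which class $k$ is dropped, or $d$ if it is not dropped before $d$. Number the classes so that $t_1\le\dots\le t_m$. The slots of $[a,d)$ whose probe ends strictly before $t_k$ form an initial segment $[a,\theta_k)$, which may be empty.

No job of class $k$ executes in $[\theta_k,d)$. Indeed, if $\theta_k<d$, then the probe starting at $\theta_k$ ends no earlier than $t_k$. Note also that $t_k=d$ implies $\theta_k=d$, because $\beta<1$.

We use the following quantities.
\begin{itemize}
\item $H$ is the total execution time of the inside $HC$ jobs, and $P$ is their total $C^L$.
\item $L_k$ is the total $C^L$ of the inside jobs of class $k$, and $L=\sum_kL_k$.
\item $B_k$ is the work that $S^L$ does during $[a,d)$ on urgent class-$k$ jobs released before $a$, and $B=\sum_kB_k$.
\item $Y_k$ is the work that $S^L$ does during $[a,\theta_k)$ on all urgent class-$k$ jobs, and $Y=\sum_kY_k$.
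\end{itemize}
Since $S^L$ executes every inside job entirely within $[a,d)$,
\begin{equation}\label{eq:cap}
P+L+B\le u\ell,\qquad Y_k\le L_k+B_k .
\end{equation}

\begin{lemma}\label{lem:busy}
$\ell<\beta\ell+\gamma(H+\rho Y)+(1-\gamma\rho)L$.
\end{lemma}
\begin{IEEEproof}
The processor is never idle in $[a,d)$, and outside probes it runs only urgent jobs. Its work is therefore of three kinds.

First, it runs urgent $HC$ jobs. Those released before $a$ have already finished, so this work is at most $H$.

Second, it probes jobs that are not urgent. The schedule $S^H$ spends at least $H/v$ time units of $[a,d)$ on inside jobs, so this work is at most $\beta(\ell-H/v)$.

Third, it runs urgent $LC$ jobs. Those of class $k$ can use only budget granted during $[a,\theta_k)$. This work is therefore at most $(1-\lambda)L+\lambda Y$.

If $j^*$ is an $HC$ job, the first bound is strict. If it is an $LC$ job, its class has $\theta_k=d$ and $j^*$ has unused budget at $d$, so the third bound is strict. Hence
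\[
\ell<H+\beta(\ell-H/v)+(1-\lambda)L+\lambda Y .
\]
Now substitute $1-\beta/v=\gamma$ and $\lambda=\gamma\rho$.
\end{IEEEproof}

\subsection{Demand at the drop of a class}\label{sec:drop}

The next lemma rests on a trade-off. If a class is dropped early, it has received little of its gradual budget. If it is dropped late, the probes have by then exposed most overruns, and those overruns must fit within the load together with that class.

\begin{lemma}\label{lem:drop}
For every $k\in\{1,\dots,m\}$,
\[
H+\rho Y\le(u+v)\ell+gP+\rho\sum_{i>k}(L_i+B_i)-\sum_{i\ge k}L_i .
\]
\end{lemma}
\begin{IEEEproof}
For $i\le k$ we have $\theta_i\le\theta_k$, so $S^L$ does the work $Y_i$ within $[a,\theta_k)$. For $i>k$ we use~\eqref{eq:cap}. This gives
\begin{equation}\label{eq:one}
Y\le u(\theta_k-a)+\sum_{i>k}(L_i+B_i).
\end{equation}

Let $O_k$ be the set of jobs that overrun strictly before $t_k$. Call an inside $HC$ job $j$ \emph{hidden} if $e_j>C_j^L$ and $j\notin O_k$. Let $H'$ be the total execution time of the hidden jobs, and let $P'\le P$ be their total $C^L$.

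At every time before $t_k$, a hidden job $j$ is unfinished and has received at most $C_j^L$ units. Each slot of $[a,\theta_k)$ in which $S^H$ runs $j$ therefore starts with a full-length probe of $j$, and that probe ends before $t_k$. These slots thus have total length at most $C_j^L/\beta$. It follows that $S^H$ does at most $(v/\beta)P'$ work on hidden jobs before $\theta_k$. It completes all of them by $d$, so by~\eqref{eq:id},
\begin{equation}\label{eq:two}
H'\le(1+g)P'+v(d-\theta_k).
\end{equation}

Classes $k,\dots,m$ are not dropped before $t_k$, so they belong to $R(O_k)$. An inside $HC$ job that is not hidden either lies in $O_k$ or has $e_j\le C_j^L$. In both cases it contributes at least $e_j$ to $\dem(O_k,[a,d])$. A hidden job contributes $C_j^L$. The load bound now gives
\begin{equation}\label{eq:three}
H-H'+P'+\sum_{i\ge k}L_i\le u\ell .
\end{equation}

Multiply~\eqref{eq:one} by $\rho$ and add~\eqref{eq:two} and~\eqref{eq:three}. Since $\rho u=v$, the time $\theta_k$ cancels. The lemma follows from $P'\le P$.
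\end{IEEEproof}

A weighted average of these $m$ inequalities removes the dependence on how the work is divided among the classes.

\begin{lemma}\label{lem:avg}
$H+\rho Y\le(u+v)\ell+gP-\omega L+(1-\omega)B$.
\end{lemma}
\begin{IEEEproof}
Give the $k$th inequality of Lemma~\ref{lem:drop} the weight $\omega\rho^{k-1}$. Let $\Omega_i$ be the sum of the first $i$ weights. Then $\Omega_0=0$, $\Omega_m=1$ and $\Omega_i=\omega+\rho\,\Omega_{i-1}$. In the weighted sum, the coefficient of $L_i$ is $\rho\,\Omega_{i-1}-\Omega_i=-\omega$. The coefficient of $B_i$ is $\rho\,\Omega_{i-1}=\Omega_i-\omega\le1-\omega$.
\end{IEEEproof}

\subsection{Schedulability Test}\label{sec:thm}

\begin{theorem}\label{thm:test}
Let $0<v\le u<1$, and let $x$ be given by~\eqref{eq:x}. Consider a job set or sporadic task system with $m$ classes, any drop rule, load at most $u$ and $HC$ load at most $v$. Paced EDF is correct on a unit-speed processor if
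\begin{equation}\label{eq:test}
u^2\le(1-v)(1-x).
\end{equation}
\end{theorem}
\begin{IEEEproof}
Suppose that a required deadline is missed. Lemmas~\ref{lem:busy} and~\ref{lem:avg}, together with $\beta+\gamma v=v$, give
\begin{equation}\label{eq:final}
\begin{split}
\ell<{}&(v+\gamma u)\ell+\gamma gP\\
&+(1-\gamma\rho-\gamma\omega)L+\gamma(1-\omega)B .
\end{split}
\end{equation}
We show that the coefficients of $L$ and $B$ are at most that of $P$, which is $\gamma g=g-\gamma$.

For $L$, multiplying by $u$ turns the claim into
\[
u-(1-v)\le\gamma(v-x).
\]
Multiplying next by $u+1-v$ turns it into
\[
u^2-(1-v)^2\le(1-v)(v-x),
\]
which is~\eqref{eq:test}.

For $B$, the claim is $1-\omega\le g$, that is, $x\le1-v$. If this were false, then $0<1-v<x<u$ and $0<1-x<v\le u$. These would give $(1-v)(1-x)<u^2$, contrary to~\eqref{eq:test}.

By~\eqref{eq:cap} and~\eqref{eq:final} we now have
\[
\ell<(v+\gamma u)\ell+(g-\gamma)u\ell=(v+gu)\ell=\ell,
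\]
a contradiction.
\end{IEEEproof}

For sporadic tasks in components, the load bounds can be checked with demand bound functions~\cite{BMR}. At most
\[
n_i(t)=\max\{0,\lfloor(t-D_i)/T_i\rfloor+1\}
\]
jobs of $\tau_i$ lie inside an interval of length $t$. Let $E_{\mathbb C}(t)$ be the largest sum of $n_i(t)(C_i^H-C_i^L)$ over at most $TL(\mathbb C)$ $HC$ tasks of $\mathbb C$. Let $G_{\mathbb C}(t)$ be the sum of $n_i(t)C_i^L$ over the $LC$ tasks of $\mathbb C$. For $v\le u$ it suffices that, for all $t>0$,
\begin{gather*}
\sum_{\tau_i\text{ is }HC}n_i(t)C_i^H\le vt,\\
\sum_{\tau_i\text{ is }HC}n_i(t)C_i^L+\sum_{\mathbb C}\max\{E_{\mathbb C}(t),G_{\mathbb C}(t)\}\le ut .
\end{gather*}
Indeed, an overrun set that causes an external switch leaves only $HC$ demand. Under any other overrun set, each component either has no overrun, or has no required $LC$ job and at most $TL(\mathbb C)$ overrunning tasks. No mode-switch instants have to be enumerated.

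\section{Optimality of the Test and Speedup Factor}

We now show that~\eqref{eq:test} cannot be weakened. The lower bounds in this section hold for every non-clairvoyant scheduler, flat or hierarchical, even if it knows all releases in advance.

\subsection{Worst-case job set}\label{sec:inst}

Let $0<v\le u<1$ violate~\eqref{eq:test}. For $1\le k\le m$ put
\[
w_k=u\omega\rho^{m-k},\qquad \delta_k=(w_1+\dots+w_k)/u .
\]
Then $\delta_m=1$, and $w_k=v(\delta_{k+1}-\delta_k)$ for $k<m$. Hence
\begin{equation}\label{eq:tail}
\sum_{i=k}^{m-1}w_i=v(1-\delta_k),\qquad x=u-w_m=v(1-\delta_1).
\end{equation}

\begin{lemma}\label{lem:b}
There is a nonempty open interval of numbers $b>0$ such that, with $D=1+b/u$,
\begin{equation}\label{eq:b}
u+x+b>1,\qquad u+vD>D,\qquad vD-x>b .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $b_0=\max\{0,1-u-x\}$. The first inequality holds for all $b>b_0$. By continuity it suffices to check the other two at $b=b_0$.

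If $b_0=0$, then $D=1$, and both follow from $v>x$ and $u+x\ge1$. If $b_0>0$, then $D=(1-x)/u$. The failure of~\eqref{eq:test} says that $u>(1-v)D$, which is the second inequality. It implies $vD-x>D-u-x\ge b_0$.
\end{IEEEproof}

Fix such a $b$. The job set consists of $LC$ jobs $A_1,\dots,A_m$, with $A_k$ in class $k$, and $HC$ jobs $F_1,\dots,F_m$.
\begin{center}
\begin{tabular}{l|cccc}
Job & Release & Deadline & $C^L$ & $C^H$\\\hline
$A_k$, $k\le m$ & $0$ & $\delta_k$ & $w_k$ & $w_k$\\
$F_k$, $k<m$ & $\delta_k$ & $1$ & $0$ & $w_k$\\
$F_m$ & $0$ & $D$ & $b$ & $vD-x$
\end{tabular}
\end{center}
We use two properties of the drop rule, each for all $k$.
\begin{itemize}
\item[(R1)] If $F_k\in O$, then $k\notin R(O)$.
\item[(R2)] $k\in R(\{F_1,\dots,F_{k-1}\})$.
\end{itemize}
Both hold under the component rule when each pair $\{A_k,F_k\}$ is a component with tolerance limit $1$.

\begin{lemma}\label{lem:load}
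Under (R1), the job set has load at most $u$ and $HC$ load at most $v$.
\end{lemma}
\begin{IEEEproof}
Only jobs $F_k$ with $k<m$ can lie inside an interval that starts after $0$. By~\eqref{eq:tail}, their total $C^H$ is at most $v$ times its length. It remains to consider intervals $[0,t]$.

\textbf{Case 1} ($t<1$): Only the jobs $A_k$ with $\delta_k\le t$ are inside. Their total size is at most $ut$.

\textbf{Case 2} ($1\le t<D$): All jobs except $F_m$ are inside. The $HC$ demand is $x<v$. By (R1), the jobs with index $k$ together contribute at most $w_k$ to $\dem(O,[0,t])$. The total is at most $u$.

\textbf{Case 3} ($t\ge D$): The $HC$ demand is $vD$. By~\eqref{eq:tail}, $vD-x=\rho(w_1+b)\le w_m+b$. So by (R1), $A_m$ and $F_m$ together contribute at most $w_m+b$. The total is at most $u+b=uD$.
\end{IEEEproof}

\begin{lemma}\label{lem:fail}
Under (R2), no scheduler is correct for the job set at unit speed.
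\end{lemma}
\begin{IEEEproof}
Suppose that a scheduler is correct. In scenario~I, $F_m$ has execution time $b$ and every other job executes for its $C^H$.

Fix $k$, and change scenario~I so that $F_k,\dots,F_{m-1}$ do not overrun. By (R2), class $k$ is then never dropped, so $A_k$ finishes by $\delta_k$. The changed jobs are released at or after $\delta_k$. The scheduler therefore acts identically before $\delta_k$ in the two scenarios, and $A_k$ finishes by $\delta_k$ in scenario~I as well.

Thus in scenario~I the scheduler completes $A_1,\dots,A_m$ and $F_1,\dots,F_{m-1}$ by time $1$. These need $u+x$ units. By~\eqref{eq:b}, $F_m$ has received less than $b$ units at time $1$.

Scenario~II differs from scenario~I only in that $F_m$ executes for $vD-x$. The two cannot be distinguished up to time $1$, so the same $u+x$ units are executed. To complete $F_m$ as well, the scheduler must execute $u+vD>D$ units by time $D$. This is impossible.
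\end{IEEEproof}

Lemmas~\ref{lem:b}--\ref{lem:fail} prove the converse of Theorem~\ref{thm:test}.

\begin{theorem}\label{thm:tight}
Let $m\ge1$ and $0<v\le u<1$ violate~\eqref{eq:test}. There is a set of $2m$ jobs in $m$ mixed components, with load at most $u$ and $HC$ load at most $v$, for which no scheduler is correct at unit speed.
\end{theorem}

\subsection{Optimal speedup factor}

\begin{theorem}\label{thm:speedup}
Paced EDF has speedup factor at most $s_m$ for job sets and sporadic task systems with $m$ classes, under any drop rule. For job sets with $m$ classes under the component rule, the optimal speedup factor is exactly $s_m$.
\end{theorem}
\begin{IEEEproof}
Let $s>1$ and $u=v=1/s$. A system with load at most $1/s$ satisfies both load bounds. Here $x=(1-1/m)/s$, so~\eqref{eq:test} becomes
\begin{equation}\label{eq:quad}
(s-1)\left(s-1+\frac1m\right)\ge1 .
\end{equation}
This holds exactly when $s\ge s_m$. Apply Theorems~\ref{thm:test} and~\ref{thm:tight}.
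\end{IEEEproof}

\subsection{Sporadic tasks}

A lower bound for jobs does not automatically carry over to sporadic tasks, because their load must be bounded over all release sequences. We carry it over in several cases. One of them uses the \emph{nested rule}, in which each $HC$ task has an index $k$ and its overrun drops classes $1,\dots,k$. This rule can be expressed by an interference constraint graph~\cite{ICG}.

\begin{theorem}\label{thm:sporadic}
For constrained-deadline sporadic tasks, the optimal speedup factor is
\begin{enumerate}
\item $s_m$ for $m$ classes under the nested rule, for every $m$;
\item $s_1$ for one mixed component, and $s_2$ for two;
\item $s_2=(3+\sqrt{17})/4$ for one mixed component together with one $LC$ component.
\end{enumerate}
In the last two cases the component rule applies, and the lower bounds hold with all tolerance limits equal to $1$.
\end{theorem}
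\begin{IEEEproof}
The upper bounds follow from Theorem~\ref{thm:speedup}. For the lower bounds, take a rational $s\in(1,s_m)$ and the job set of Section~\ref{sec:inst} with $u=v=1/s$ and rational $b$. Multiply all times by $m$ and all work by $ms$. The processor now has speed $s$.

Write $c=msb$, and turn each job into a task with period $T=m+c$. The tasks are as follows.
\begin{itemize}
\item $A_k$ has size $1$ and relative deadline $k$.
\item For $k<m$, $F_k$ has WCETs $(0,1)$ and relative deadline $m-k$.
\item $F_m$ has WCETs $(c,1+c)$ and relative deadline $T$.
\end{itemize}
A further change of time unit makes all times integral. The original job set is a legal release sequence, so Lemma~\ref{lem:fail} applies whenever (R2) holds. It holds for each rule used below, and it remains to show that the load is at most $1$.

Fix the set $K$ of tasks that have an overrunning job, and charge $C^H$ to all their jobs. Since $n_i(t+T)=n_i(t)+1$, it suffices to check interval lengths $t\le T$. For these lengths a task contributes one job if its relative deadline is at most $t$, and none otherwise.

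Under (R1), the demand is at most $m$ for $m\le t<T$, and at most $m+c$ for $t=T$. So under (R1) only $t<m$ needs attention.

\textbf{Case 1} (nested rule, with $F_k$ of index $k$): Here (R1) holds. Let $n=\lfloor t\rfloor\le m-1$. Let $q$ be the largest index in $K$, or $0$ if $K$ is empty. Task $A_i$ contributes only if $q<i\le n$. Task $F_i$ contributes only if $m-n\le i\le\min\{q,m-1\}$. Each range has at most $n$ elements. If both are nonempty, they have $(n-q)+(q-m+n+1)\le n$ elements in total. The demand is thus at most $t$.

\textbf{Case 2} (components $\{A_k,F_k\}$, $m\le2$): Again (R1) holds. There is no demand for $t<1$. For $m=2$ and $1\le t<2$, only $A_1$ and $F_1$ can contribute, and by (R1) at most one of them does.

\textbf{Case 3} ($m=2$, components $\{A_1,F_1,F_2\}$ and $\{A_2\}$): One overrunning task drops class $1$, and two drop both classes. We check the demand directly at the three lengths where it can increase.
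\begin{center}
\begin{tabular}{l|ccc}
$K$ & $t=1$ & $t=2$ & $t=2+c$\\\hline
$\emptyset$ & $1$ & $2$ & $2+c$\\
$\{F_1\}$ & $1$ & $2$ & $2+c$\\
$\{F_2\}$ & $0$ & $1$ & $2+c$\\
$\{F_1,F_2\}$ & $1$ & $1$ & $2+c$
\end{tabular}
\end{center}
It never exceeds $t$.
\end{IEEEproof}

\section{Analytical Evaluation}

We compare Paced EDF with the strategy used in~\cite{Gu}, in terms of worst-case speedup. That strategy runs EDF and may give an $HC$ job a tightened deadline until it switches mode. Jobs that have overrun, and all $LC$ jobs, use their real deadlines. Nothing prevents $LC$ jobs from running at full speed, and the wasted work can then grow geometrically from one component to the next.

Let $\psi_m$ be the unique positive root of $s^{m+1}=1+s+\dots+s^m$. It increases with $m$ and satisfies $2-\psi_m=\psi_m^{-(m+1)}$.

\begin{theorem}\label{thm:edf}
For job sets with $m$ classes under the component rule, flat EDF with any choice of tightened deadlines has speedup factor at least $\psi_m$. Moreover, $\psi_m>s_m$ for all $m\ge2$.
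\end{theorem}
\begin{IEEEproof}
Let $1<s<\psi_m$. Put $W_0=0$, $W_k=s+\dots+s^k$ and $D=1+W_m$. For $1\le k\le m$, the $LC$ job $A_k$ has release time $0$, deadline $W_k$ and size $s^k$. For $0\le k\le m$, the $HC$ job $F_k$ has release time $W_k/s$, deadline $D$ and WCETs $(0,s^k)$. The components are $\{F_0\}$ and the pairs $\{A_k,F_k\}$, all with tolerance limit $1$.

The load is at most $1$. An interval $[0,t]$ with $t<D$ contains only jobs $A_k$, of total size at most $t$. In $[0,D]$ the component of $F_k$ contributes at most $s^k$, for a total of at most $D$. An interval starting after $0$ contains only jobs $F_i$ with $i\ge1$. If $F_k$ is the first of them, their total size is $W_m-W_{k-1}=D-W_k/s$, which is at most the length of the interval.

Now run EDF at speed $s$, with every job executing for its $C^H$. Each $F_k$ overruns on release and is scheduled with deadline $D>W_m$. So EDF completes each $A_k$ at time $W_k/s$, just as its class is dropped. To meet the $HC$ deadlines it must then execute $2W_m+1$ units in total by time $D$. Its capacity is $sD=W_m+s^{m+1}$, which is smaller because $s<\psi_m$.

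For the last claim, note that a number $s>1$ is below $\psi_m$ exactly when $s^{m+1}(2-s)>1$. Equality in~\eqref{eq:quad} gives $s_m(2-s_m)=(s_m-1)/m$. For $m\ge2$ we have $s_m>1.78$, and so
\[
s_m^{m+1}(2-s_m)>\frac{0.78\cdot1.78^m}{m}>1 .
\]
\end{IEEEproof}

Table~\ref{tab} lists some values. Worst-case reservation never needs a factor above $2$, since the $LC$ jobs and the $HC$ jobs each fit within the load. With eight classes, deadline tightening can improve on that factor by at most about $0.002$, while Paced EDF improves on it by about $0.06$.

\begin{table}[t]
\caption{Speedup factors for job sets with $m$ classes (rounded)}
\label{tab}
\centering
\begin{tabular}{c|cc}
$m$ & Paced EDF (optimal) & Tightened deadlines (at least)\\\hline
1 & 1.618 & 1.618\\
2 & 1.781 & 1.839\\
3 & 1.847 & 1.928\\
4 & 1.883 & 1.966\\
8 & 1.939 & 1.998
\end{tabular}
\end{table}

\section{Conclusions}

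For dual-criticality jobs on one processor, isolating $m$ classes of $LC$ jobs raises the optimal speedup factor from the golden ratio to exactly $s_m$. Paced EDF guarantees this factor for all tolerance limits, and no test that uses only $m$, the load and the $HC$ load can accept more than~\eqref{eq:test} does. As $m$ grows, worst-case reservation becomes asymptotically optimal in speedup. These are worst-case statements, and we have not measured average performance or run-time overhead.

Two questions remain open. For sporadic tasks under the component rule with $m\ge3$ classes, our results place the optimal factor only between $s_2$ and $s_m$. We also do not know whether a hierarchical scheduler, which sees components only through their interfaces, can attain $s_m$.

\appendix[Positive Optimistic WCETs]

The speedup lower bounds in Theorems~\ref{thm:speedup}--\ref{thm:edf} remain valid if every job must have $C^L>0$. Fix one of the instances, and replace each zero $C^L$ by a small $\eta>0$. The instance has finitely many jobs or tasks, with fixed positive relative deadlines and periods. Its load therefore grows by a factor of at most $1+O(\eta)$. It suffices to show that the deadline miss persists for all small $\eta$, and then to let $\eta\to0$.

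The proof of Lemma~\ref{lem:fail} is unchanged, because it never uses the value of $C^L$ for $F_1,\dots,F_{m-1}$. This covers Theorems~\ref{thm:speedup} and~\ref{thm:sporadic}.

In Theorem~\ref{thm:edf}, an $HC$ job can now run ahead of $A_k$, but only until it overruns. This delays $A_k$ by at most $(m+1)\eta$ units of work in total. Class $k$ is not dropped before $W_k/s$, so $A_k$ still receives all but at most $(m+1)\eta$ units of its size. Meeting the $HC$ deadlines thus takes at least $2W_m+1-m(m+1)\eta$ units by time $D$. For small $\eta$ this still exceeds $sD$.

\end{document}
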